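# The exact failure probability of the binary perceptron with binary inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $k$ random patterns in $\{\pm1\}^n$, we ask for binary weights that give every pattern a margin of $\kappa\sqrt n$. Chayti (2021), extending Kim and Roche (1998), bounds the probability of failure by $o(1/n)$ at small density. We find its exact asymptotics in an explicit range of densities, together with a deterministic polynomial-time algorithm that attains them. At zero margin the answer is $(1+o(1))\binom k2 2^{-n}$ for odd $n$ and $(\frac34+o(1))\binom k4(\frac38)^n$ for even $n$. At large margin we locate a phase transition, beyond which failure is caused by all the patterns together. We also show that the probability of having no solution is $e^{-\Theta(n)}$ at every density below the capacity.

## 1 Introduction and state of the art

Let $X$ be a $k\times n$ matrix of independent uniform signs, whose rows $X_1,\dots,X_k$ are the patterns. For a margin $\kappa\ge0$, we look for $w\in\{\pm1\}^n$ with

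$$\langle X_i,w\rangle\ge\kappa\sqrt n\qquad\text{for all }i\le k.\tag{1}$$

Write $P_\kappa(n,k)$ for the probability that a solution exists, and $c=k/n$ for the density. Thus $1-P_\kappa(n,k)$ is the probability that $k$ random half-spaces cover the discrete cube.

Our starting point is Theorem 2.5 of Chayti (2021). It states that a multistage majority rule solves (1), with

$$1-P_\kappa(n,cn)=o(1/n)\qquad\text{for }c\le c(\kappa):=\frac{2}{\pi(\kappa+20/\sqrt\pi)^2}.\tag{2}$$

The case $\kappa=0$, where $c(0)=0.005$, is due to Kim and Roche (1998).

### 1.1 The capacity

The capacity is the density at which solutions disappear. At $\kappa=0$, Krauth and Mézard (1989) predicted the value $\alpha_\star\approx0.833$. For Gaussian patterns, Ding and Sun (2019) and Huang (2024) proved matching bounds under numerical conditions, which Shmalo (2026) verified with computer assistance. Nakajima and Sun (2023) showed that sign patterns have the same threshold. For general $\kappa\ge0$, Stojnic (2013a) bounded the Gaussian capacity by $2/(\pi\,\mathbb E(\kappa+G)_+^2)$, where $G\sim\mathcal N(0,1)$.

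### 1.2 Some history

Li, Schramm and Zhou (2025) combined a linear program with discrepancy rounding. They reached $c=0.1$ at $\kappa=0$, and $c=(2/\pi-o(1))\kappa^{-2}$ as $\kappa\to\infty$. Jo and Lee (2026) found the exact threshold of online algorithms and showed that it is $\frac{2}{\pi\kappa^2}(1+O(1/\kappa))$. Both papers use Gaussian patterns. Huang, Sellke and Sun (2026) and Zhang and Li (2026) gave implicit descriptions of what Lipschitz algorithms and iterated linear programs achieve. At $\kappa=0$ the largest density reached in polynomial time is $0.7624$ (Zhang & Sun, 2026).

These results concern the range of $c$ on which the success probability tends to one. We know of no earlier determination of the failure probability, or even of its exponential rate, at a positive density below the capacity.

The corresponding question for singularity of a square sign matrix has been studied at length. Kahn, Komlós and Szemerédi (1995) proved exponential decay, Tikhomirov (2020) found the rate, and Hu, Song and Wu (2026) found the asymptotics.

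### 1.3 Main contributions

1. **Exact asymptotics.** We replace the $o(1/n)$ in (2) by an asymptotic equality, attained by a polynomial-time algorithm. This covers the whole range of (2) when $\kappa\le4$. At $\kappa=0$ it covers $c\le0.04$ for odd $n$ and $c\le0.024$ for even $n$.
2. **A phase transition.** As $\kappa\to\infty$, the equality holds up to $c\approx0.06/\kappa^2$ and is false beyond that point. We find the exponential rate on both sides in this limit.
3. **A larger range at every margin.** The algorithm fails with exponentially small probability for all $c\le2/(\pi(\kappa^2+7))$. This matches Stojnic's upper bound up to a factor $1+O(\kappa^{-2})$.
4. **Exponential decay up to the capacity.** We prove $1-P_\kappa(n,cn)=e^{-\Theta(n)}$ at every density below the capacity. This last statement concerns existence only.

## 2 Basic results

Throughout, $n\to\infty$ and $k\to\infty$. The margin may depend on $n$ unless we say that it is fixed.

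Let $m$ be the least integer with $m\ge\kappa\sqrt n$ and $m\equiv n \pmod 2$. Then (1) is equivalent to $Xw\ge m$. Note that $m=0$ exactly when $\kappa=0$ and $n$ is even. We consider sequences along which either $m\ge1$ always or $m=0$ always. Define

$$Q=\begin{cases}\binom k2\,2^{-n}\sum_{s<m}\binom ns&\text{if }m\ge1,\\[2pt] \frac34\binom k4\left(\frac38\right)^n&\text{if }m=0,\end{cases}\qquad L=\begin{cases}\log2&\text{if }m\ge1,\\ \log\frac83&\text{if }m=0.\end{cases}$$

If $k\le n$ and $m=o(n)$, then $Q=e^{-Ln+o(n)}$. We also need

$$\psi(t)=\mathbb E e^{-t|G|}=2e^{t^2/2}\Phi(-t),\qquad I(\theta)=\sup_{t\ge0}\{-t\theta-\log\psi(t)\},$$

where $\Phi$ is the Gaussian cdf. The function $I$ decreases continuously from $I(0)=\infty$ to $I(\sqrt{2/\pi})=0$. Finally, put

$$\kappa_+=\kappa+\sqrt{10c},\qquad\theta_-=\kappa\sqrt c,\qquad\theta_+=\big(c\,\mathbb E(\kappa_++G)_+^2\big)^{1/2}.$$

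These satisfy

$$\theta_-\le\kappa_+\sqrt c\le\theta_+,\qquad\theta_+^2\le(\theta_-+\sqrt{10}\,c)^2+c.\tag{3}$$

### 2.1 Lower bounds on the failure probability

Let $T$ be a set of two or four rows, with first row $i_0$. The *class* of column $j$ is the vector $b=(X_{i_0j}X_{ij})_{i\in T}$. There are at most eight classes. Let $n_b$ be the size of class $b$, and put

$$S_b(x)=\sum_{j\text{ in class }b}X_{i_0j}x_j,\qquad\text{so that}\qquad X_Tx=\sum_bS_b(x)\,b.$$

As $w$ ranges over $\{\pm1\}^n$, the vector $S(w)$ ranges over all integer vectors with $|S_b|\le n_b$ and $S_b\equiv n_b\pmod2$. We call these vectors *admissible*. We call $T$ *solvable* if $\sum_bS_bb\ge m$ for some admissible $S$.

Two kinds of unsolvable sets will be called *conflicts*.

- **Pairs, when $m\ge1$.** Suppose two rows agree in $s$ columns. Their inner products with $w$ are $S_{(1,1)}\pm S_{(1,-1)}$. If $s<m$, the pair is unsolvable and is a conflict. If $s\ge m$, it is solvable: take $S_{(1,1)}=s$ and $S_{(1,-1)}=(n-s)\bmod2$, which is zero when $s=m$.
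- **Quadruples, when $m=0$.** Suppose four rows sum to zero. Only the *balanced* classes $h_1=(1,1,-1,-1)$, $h_2=(1,-1,1,-1)$ and $h_3=(1,-1,-1,1)$ occur. A solution must make all four inner products zero, which forces $S=0$. So the quadruple is unsolvable exactly when some class has odd size, and it is then a conflict.

**Theorem 2.1.** *Let $k\le n$ and $m=o(n)$.*

*(a) A conflict occurs with probability $(1+o(1))Q$.*

*(b) If $\theta_-\to\theta>0$, then $1-P_\kappa(n,k)\ge e^{-nI(\theta)-o(n)}$.*

*Proof.* (a) A given pair is a conflict with probability $2^{-n}\sum_{s<m}\binom ns$, and these events are pairwise independent.

A given quadruple sums to zero with probability $(3/8)^n$. Given this, and for even $n$, its three classes all have even size with probability

$$\frac18\sum_{\epsilon\in\{\pm1\}^3}\Big(\frac{\epsilon_1+\epsilon_2+\epsilon_3}3\Big)^n=\frac14+\frac34\,3^{-n}.$$

Two distinct quadruples both sum to zero with probability at most $(3/8)^n2^{-n}$, because the second relation determines a row outside the first quadruple. In both cases Bonferroni's inequalities give (a).

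(b) Put $Z_j=k^{-1/2}\sum_iX_{ij}$. Adding the inequalities in (1) shows that there is no solution if $\sum_j|Z_j|<n\theta_-$. The $Z_j$ are independent and uniformly subgaussian, so $\mathbb Ee^{t|Z_j|}\to\mathbb Ee^{t|G|}$ for every real $t$. The Gärtner–Ellis theorem and the continuity of $I$ give (b). ∎

### 2.2 The algorithm

The algorithm uses the following rounding lemma, proved in Appendix A.1. For $T=\emptyset$, all conditions on $S$ are void.

**Lemma 2.2.** *There is an absolute constant $C_0$ with the following property. Let $X$ be any $k\times n$ sign matrix with $k\le n$, let $|T|\in\{0,2,4\}$, and let $x\in[-1,1]^n$ have $S(x)$ admissible. Put $D_0=\min\{k,\sum_j(1-x_j^2)\}$. Then some $w\in\{\pm1\}^n$ satisfies*

$$S(w)=S(x),\qquad Xw\ge Xx-\sqrt{10}\,(kD_0)^{1/4}-C_0k^{1/4}.$$

*For rational $x$, it can be found in deterministic polynomial time.*

Set $M=m+\lceil\sqrt{10k}\,\rceil+\lceil C_0k^{1/4}\rceil$.

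**Algorithm 1.** ***Input*** $X,m$.

1. For every $T$ with $|T|\in\{2,4\}$, list the admissible vectors. If $T$ is unsolvable, ***output*** $T$ and stop. Otherwise let $S^T$ be an admissible vector of least $\ell_1$ norm with $\sum_bS^T_bb\ge m$.
2. For every $T$ with $|T|\in\{0,2,4\}$, solve the linear program
$$\mathrm{LP}(T):\qquad x\in[-1,1]^n,\quad S(x)=S^T,\quad\langle X_i,x\rangle\ge M\ \text{ for } i\notin T.$$
If it is feasible, round $x$ by Lemma 2.2, ***output*** $w$ and stop.
3. Give up.

There are $O(k^4)$ sets $T$, each with at most $(n+1)^8$ admissible vectors, so the running time is polynomial. An output $T$ certifies that (1) has no solution, and an output $w$ solves (1).

### 2.3 Main results

**Theorem 2.3.** *Fix $0<\theta<\sqrt{2/\pi}$ and suppose that $\theta_+\le\theta$. Let $p_n$ be the probability that Algorithm 1 does not return a solution. Then*

$$(1-o(1))\,Q\ \le\ 1-P_\kappa(n,k)\ \le\ p_n\ \le\ (1+o(1))\,Q+e^{-nI(\theta)+o(n)}.$$

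*The algorithm gives up with probability at most $e^{o(n)}\big(e^{-nI(\theta)}+(5/16)^n\big)$.*

The proof is in Appendix B.3.

**Corollary 2.4 (Exact asymptotics).** *If moreover $I(\theta)>L$, then $1-P_\kappa(n,k)$ and $p_n$ both equal $(1+o(1))Q$. In particular:*

| *Range* | *$1-P_\kappa(n,k)$, up to a factor $1+o(1)$* |
|---|---|
| $\kappa=0$, $n$ odd, $k\le0.04n$ | $\binom k22^{-n}$ |
| $\kappa=0$, $n$ even, $k\le0.024n$ | $\frac34\binom k4(3/8)^n$ |
| $0<\kappa\le4$, $k\le c(\kappa)n$ | $\binom k22^{-n}\sum_{s<m}\binom ns$ |

*Proof.* Only the table needs checking. The classical bound on Mills' ratio gives $\psi(t)\le\sqrt{2/\pi}\,(t^2+2)/(t^3+3t)$. Taking $t=4$ and $t=5$, we get

$$e^{-I(0.24)}<0.494<\tfrac12,\qquad e^{-I(0.175)}<0.370<\tfrac38.$$

By (3), $\theta_+^2\le0.056<0.24^2$ in the first row, and $\theta_+^2\le0.02976<0.175^2$ in the second. In the third row $\theta_-\le0.209$ and $c\le0.005$, so again $\theta_+^2\le0.056$. ∎

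In this range no algorithm, whatever its running time, fails asymptotically less often than Algorithm 1. Also, whenever $I(\theta)>\log2$, running an exhaustive search after giving up solves or refutes *every* instance in expected polynomial time.

**Corollary 2.5 (The exponential rate).** *Let $R_n=-\frac1n\log(1-P_\kappa(n,k))$.*

*(a) For fixed $\kappa$ and $c$ with $\theta_+<\sqrt{2/\pi}$,*

$$\min\{L,I(\theta_+)\}\le\liminf R_n\le\limsup R_n\le\min\{L,I(\theta_-)\}.$$

*(b) If $k=o(n)$ and $\kappa\sqrt{k/n}\to\theta<\sqrt{2/\pi}$, then $R_n\to\min\{L,I(\theta)\}$.*

*(c) For fixed $\kappa\ge0$ and $0<c\le2/(\pi(\kappa^2+7))$, we have $\theta_+<\sqrt{2/\pi}$, and so $p_n=e^{-\Theta(n)}$.*

*Proof.* Parts (a) and (b) follow from Theorems 2.1 and 2.3, inequality (3) and the continuity of $I$.

For (c), put $\mu=\sqrt{2/\pi}$. Then $\theta_-^2\le\mu^2-7c$, so $\theta_-\le\mu-4c$. By (3),

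$$\theta_+^2\le\mu^2-7c+c\,(1+2\sqrt{10}\,\theta_-+10c)\le\mu^2-c\,(6-2\sqrt{10}\,\mu)<\mu^2.\qquad∎$$

Let $\theta_*\approx0.244$ solve $I(\theta_*)=\log2$. As $\kappa\to\infty$, the formula $1-P_\kappa\sim Q$ holds for $c\le(\theta_*^2-o(1))/\kappa^2$. By Theorem 2.1(b), it is false for $c>\theta_*^2/\kappa^2$. The range of Corollary 2.4 is therefore asymptotically sharp.

*Remark.* For $\kappa\ge14$, the density in (c) exceeds the exact online threshold of Jo and Lee (2026). That threshold is $2/(\pi E_\star)$, where $E_\star$ is the infimum of $\operatorname{ess\,sup}_t\mathbb Eu_t^2$ over adapted drifts $u$ that bring a Brownian motion above $\kappa$ at time 1 almost surely. The relative entropy of the endpoint with respect to $\mathcal N(0,1)$ is at most $\frac12\mathbb E\int_0^1u_t^2\,dt$ (Lehec, 2013). Hence $E_\star\ge-2\log\Phi(-\kappa)\ge\kappa^2+\log(2\pi\kappa^2)>\kappa^2+7$.

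### 2.4 Basic ideas of the proofs

Solving a linear program and then rounding is the scheme of Li, Schramm and Zhou (2025). Our rounding works for every sign matrix, so only the linear programs can fail. By duality, failure produces a nonnegative combination of rows with small $\ell_1$ norm. We separate spread combinations from nearly sparse ones, as in Rudelson and Vershynin (2008).

For spread combinations we use Gordon's inequality on exponential moments, a device of Stojnic (2013b). We transfer the result to signs by Lindeberg's method (Chatterjee, 2006). The errors must be multiplicative, since the probabilities are exponentially small.

Nearly sparse combinations are negligible unless two or four rows almost cancel. Jain, Sah and Sawhney (2021) isolate two-term relations in a similar way for the singularity problem. Here, near cancellation is far more likely than a conflict, so these instances must actually be solved. This is the purpose of $\mathrm{LP}(T)$: it treats the exceptional rows exactly, parity included, while the other rows remain independent of them.

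### 2.5 Extension: all densities below the capacity

**Theorem 2.6.** *Fix $\kappa\ge0$ and $0<c<c'$. Suppose that (1), with $\lfloor c'n\rfloor$ standard Gaussian patterns, has a solution with probability bounded away from zero. Then, for sign patterns,*

$$1-P_\kappa(n,\lfloor cn\rfloor)=e^{-\Theta(n)}.$$

By the capacity theorem recalled in Section 1.1, at $\kappa=0$ the conclusion holds for every $c<\alpha_\star$ and for no $c>\alpha_\star$. The proof is in Appendix B.4.

## 3 Conclusion

At small density, and on an explicit range of margins, a random binary perceptron without solutions almost always contains a conflict of two or four patterns. At large margin this explanation stops being valid at $\kappa\sqrt c\approx0.244$, and a collective obstruction takes over.

We have not located this transition at a fixed margin such as $\kappa=0$. Nor do we enlarge the known polynomial-time range at $\kappa=0$: there (3) shows that Theorem 2.3 applies for $c\le0.2$, which is below the density of Zhang and Sun (2026). It would be interesting to find the failure exponent on their whole range.

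## A Proofs related to the algorithm

### A.1 Proof of Lemma 2.2

This is a one-sided form of the theorem of Spencer (1985). We use a barrier potential, in the manner of Bansal, Laddha and Vempala (2022) and Pesenti and Vladu (2023). By enlarging $C_0$, we may assume that $n$ is large. Call $j$ *free* if $|x_j|<1$. Let $f$ be the number of free coordinates, and put $D(x)=\sum_j(1-x_j^2)\le f$.

**Stage 1.** While $f>k+8$, choose $v\ne0$ supported on the free coordinates, with $Xv=0$, $S(v)=0$ and $\langle x,v\rangle\ge0$. Move along $v$ until another coordinate reaches $\pm1$. This does not increase $D$. We end at a point $x^0$ with $D(x^0)\le D_0+8$, and $Xx$ and $S(x)$ are unchanged.

**Stage 2.** For a constant $C_1$ chosen below, let $\lambda=\lceil k^{1/4}(10\sqrt{D_0}+C_1)^{1/2}\rceil$, and put

$$s_i=\lambda+\langle X_i,x-x^0\rangle,\qquad\Psi=\sum_{i=1}^ks_i^{-4}.$$

Initially $\Psi^{-1/2}\ge10\sqrt{D_0}+C_1$. We maintain $s_i>0$ and $\Psi\le1$, and hence $s_i\ge1$.

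While $f\ge20$, make the following step. Put $g=f-10$, $\ell=(g/\Psi)^{1/4}$ and $B=\{i:s_i<\ell\}$. Since $\Psi=g\ell^{-4}$, we have $|B|<g$. Consider the vectors $v$ supported on the free coordinates with

$$S(v)=0,\qquad\langle x,v\rangle=0,\qquad\sum_is_i^{-5}\langle X_i,v\rangle=0,\qquad X_Bv=0.$$

They form a space of dimension at least $g-|B|\ge1$. On this space, the quadratic form $q(v)=\sum_is_i^{-6}\langle X_i,v\rangle^2$ has trace at most

$$f\sum_{i\notin B}s_i^{-6}\le f\ell^{-2}(\Psi-|B|\ell^{-4})=f\ell^{-6}(g-|B|).$$

So every orthogonal basis of the space contains a vector with $q(v)\le f(\Psi/g)^{3/2}\|v\|_2^2$. Scale it so that $\frac12n^{-2}\le\|v\|_2\le n^{-2}$. If $x+v$ leaves the cube, shorten $v$ until it stops at the boundary. Replace $x$ by $x+v$.

Each $s_i$ changes by at most $n^{-3/2}$, so it stays positive. The first-order change of $\Psi$ vanishes, and Taylor's formula bounds its increase by $10(1+O(1/n))q(v)$. By convexity of $y\mapsto y^{-1/2}$, the quantity $\Psi^{-1/2}$ decreases by at most

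$$(5f^{-1/2}+Cf^{-3/2})\|v\|_2^2$$

for an absolute constant $C$. In the same step $D$ decreases by exactly $\|v\|_2^2$, and $f\ge\max\{D,1\}$. The total decrease of $\Psi^{-1/2}$ up to any step is therefore at most

$$\int_0^{D_0+8}\big(5y^{-1/2}+C\max\{y,1\}^{-3/2}\big)\,dy\le10\sqrt{D_0}+C_1-2,$$

once $C_1$ is large enough. This maintains $\Psi\le1$. In particular $Xx\ge Xx^0-\lambda$ throughout.

Every step fixes a coordinate or lowers $D$ by at least $n^{-4}/4$, so there are $O(n^5)$ steps. Each needs only rational linear algebra. To control the bit size, round the free coordinates to $n$ binary digits after each step. The total effect on $D$, $\Psi^{-1/2}$ and $S(x)$ is $n^{O(1)}2^{-n}$, which the slack above absorbs.

**Stage 3.** Round the at most 19 free coordinates arbitrarily. The class sums are now admissible and within $O(1)$ of their admissible targets. Hence $O(1)$ sign flips restore them exactly. This stage changes every inner product by $O(1)$, and $\lambda\le\sqrt{10}(kD_0)^{1/4}+O(k^{1/4})$. ∎

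### A.2 Systems of two or four rows

The first lemma is an instance of the sensitivity argument of Cook, Gerards, Schrijver and Tardos (1986).

**Lemma A.1.** *If $T$ is solvable, then $\|S^T\|_1\le C(m+1)$ for an absolute constant $C$.*

*Proof.* Let $U$ be the matrix whose columns are the possible classes. Let $S$ be admissible with $US\ge m$. Write $S=S^0+2z$, where $S^0_b=n_b\bmod2$, and fix a closed orthant containing $(z,Uz)$.

By Gordan's lemma, the integer vectors $z'$ with $(z',Uz')$ in this orthant form a finitely generated monoid. Only finitely many matrices and orthants arise, so $z$ is a sum of generators of bounded norm. Every subsum $z'$ lies coordinatewise between $0$ and $z$, and $Uz'$ lies between $0$ and $Uz$. Thus $S^0+2z'$ is admissible and satisfies every row with $(Uz)_i\le0$.

For each other row $i$, keep $m+8$ summands whose image under $U$ has positive $i$-th coordinate, or all of them if there are fewer. Since $(US^0)_i\ge-8$, row $i$ is then satisfied too. We have kept at most $4(m+8)$ summands. ∎

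**Lemma A.2.** *Let $m=0$. There is an absolute constant $C_2$ such that a quadruple with nonzero sum is solvable whenever each balanced class has at least $C_2$ columns.*

*Proof.* For each nonempty unbalanced class $b$, choose $S_b\in\{\pm1,\pm2\}$ with the parity of $n_b$ and the sign of $\sum_ib_i$. For balanced classes take $S_b=n_b\bmod2$. Then $y=\sum_bS_bb$ has bounded even entries, and their sum $R$ is positive.

Adding $2h_1$ if necessary, we may assume that $p\le2$ entries of $y$ are congruent to 2 modulo 4. Since $R>0$ and $R\equiv2p\pmod4$, we have $R\ge2p$. Let $y^*\in\{0,2\}^4$ be the vector of residues of $y$, and put $y'=y^*+(R-2p)e_1\ge0$.

The difference $y'-y$ lies in $4\mathbb Z^4$ and has sum zero. The vectors $2(h_a+h_{a'})$ with $a\neq a'$ are exactly $4(e_1-e_j)$ for $j=2,3,4$. So $y'$ is reached by bounded even changes of the three balanced sums. These are admissible if $C_2$ is large. ∎

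## B Basic lemmas and details of the proofs

Let $\mathcal O$ be the event $\|X\|_{\rm op}\le8\sqrt n$. Two $\frac14$-nets and Hoeffding's inequality give $\Pr(\mathcal O^c)\le9^{2n}e^{-8n}\le e^{-3n}$ for $k\le n$. On $\mathcal O$, every matrix $Y$ formed by rows of $X$ satisfies

$$\|Y^\top u\|_1\le8n\|u\|_2.\tag{4}$$

We write $\omega(\delta)$ for any quantity that tends to zero with $\delta$ and does not depend on $n$.

In Sections B.1–B.3 we assume the hypotheses of Theorem 2.3. By (3), they imply $k\le n$, $\kappa_+\sqrt n\le n/\sqrt k$ and $m=O(n/\sqrt k)$.

Let $Y$ be a uniform sign matrix with $k'\le k$ rows and $n$ columns. Let $V\subset\mathbb R^n$ be a fixed subspace of dimension $O(n/\sqrt k)$, and let $d(\cdot,V)$ be the $\ell_1$ distance to it. A *witness* is a Euclidean unit vector $u\ge0$ with

$$d(Y^\top u,V)\le\kappa_+\sqrt n\,\|u\|_1+nk^{-1/5}.$$

Put $\rho=k^{-2/5}$. Write $u=a+v$, where $a$ holds the entries larger than $\rho$. Then $a$ has at most $k^{4/5}$ nonzero entries, so $\kappa_+\sqrt n\|a\|_1\le nk^{-1/10}$.

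We use two families of nets, each of total size $e^{o(n)}$.

- For every support of size at most $k^{4/5}$, we take $1/k$-nets of the nonnegative parts of the unit ball and of the unit sphere.
- In $\{z\in V:\|z\|_1\le16n\}$, we take an $n/k$-net for the $\ell_1$ norm. It has at most $(1+32k)^{\dim V}$ points.

Under (4), a nearest point of $V$ to $Y^\top u$ has $\ell_1$ norm at most $16n$. So for every witness there is a net point $z'$ with

$$\|Y^\top u-z'\|_1\le\kappa_+\sqrt n\,\|v\|_1+o(n).\tag{5}$$

All error terms below are uniform in $k'$ and $V$.

### B.1 Spread witnesses

We use the inequality of Gordon (1985) in the following form. Let $(A_{vw})$ and $(A'_{vw})$ be finite centered Gaussian arrays with $\mathbb EA_{vw}A_{v'w'}\ge\mathbb EA'_{vw}A'_{v'w'}$, with equality when $v=v'$. Then, for any constants $c_{vw}$, the variable $\min_v\max_w(A_{vw}+c_{vw})$ stochastically dominates $\min_v\max_w(A'_{vw}+c_{vw})$.

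**Lemma B.1.** *Let $\Lambda\subset[0,\rho]^{k'}$ be a nonempty set of at most $(3k)^k$ vectors, all of Euclidean norm $\sigma\le1$. For $z\in\mathbb R^n$, put*

$$F(Y)=\min_{v\in\Lambda}\big\{\|z+Y^\top v\|_1-\kappa_+\sqrt n\,\|v\|_1\big\}.$$

*Uniformly in $\Lambda$, $z$ and bounded $t\ge0$,*

$$\mathbb Ee^{-tF(Y)}\le\exp\big(n[t\sigma\theta+\log\psi(t\sigma)]+o(n)\big).$$

*Proof.* **Gaussian entries.** Let $\Gamma\in\mathbb R^{k'\times n}$, $g_0\in\mathbb R$, $g\in\mathbb R^{k'}$ and $h\in\mathbb R^n$ be independent standard Gaussians. For $v\in\Lambda$ and $w\in\{\pm1\}^n$, set

$$A_{vw}=\langle v,\Gamma w\rangle+\sigma\sqrt n\,g_0,\qquad A'_{vw}=\sqrt n\langle g,v\rangle+\sigma\langle h,w\rangle.$$

The covariances differ by $(\sigma^2-\langle v,v'\rangle)(n-\langle w,w'\rangle)$, which is nonnegative and vanishes when $v=v'$. Apply Gordon's inequality with $c_{vw}=\langle z,w\rangle-\kappa_+\sqrt n\|v\|_1$. Since $v\ge0$, it shows that $F(\Gamma)+\sigma\sqrt n g_0$ stochastically dominates

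$$\|z+\sigma h\|_1-\sigma\sqrt n\,\|(\kappa_+\mathbf 1-g)_+\|_2.$$

Therefore

$$e^{t^2\sigma^2n/2}\;\mathbb Ee^{-tF(\Gamma)}\le\mathbb Ee^{-t\|z+\sigma h\|_1}\cdot\mathbb Ee^{t\sigma\sqrt n\|(\kappa_+\mathbf 1-g)_+\|_2}.$$

The first factor on the right is at most $\psi(t\sigma)^n$, because $|z_j+\sigma G|$ stochastically dominates $\sigma|G|$. The norm in the second factor is a 1-Lipschitz function of $g$, with mean at most $\theta\sqrt n$. Gaussian concentration bounds that factor by $e^{t\sigma\theta n+t^2\sigma^2n/2}$. The quadratic terms cancel, which proves the claim for $\Gamma$.

**Sign entries.** Let $\beta=k^{1/20}$, and define

$$f_v=\frac1\beta\sum_j\log\big(2\cosh\beta(z+Y^\top v)_j\big)-\kappa_+\sqrt n\|v\|_1,\qquad F_\beta=-\frac1\beta\log\sum_{v\in\Lambda}e^{-\beta f_v}.$$

For every real matrix, $|F-F_\beta|\le(n\log2+k\log3k)/\beta=o(n)$.

Regard these as functions of one entry $y$. We have $|f_v'|\le\rho$, and $f_v^{(r)}=O(\beta^{r-1}\rho^r)$ for $r=2,3$. Differentiating the logarithm gives the same bounds for $F_\beta$. Thus $H(y)=e^{-tF_\beta}$ satisfies

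$$e^{-t\rho|y|}\le H(y)/H(0)\le e^{t\rho|y|},\qquad|H'''(y)|\le C\beta^2\rho^3H(y).$$

A uniform sign $\xi$ has the same first two moments as $G$. Taylor expansion at zero gives

$$|\mathbb EH(\xi)-\mathbb EH(G)|\le C'\beta^2\rho^3H(0)\le C''\beta^2\rho^3\,\mathbb EH(G).$$

Replacing the entries one at a time costs a total factor of at most $\exp(C''kn\beta^2\rho^3)=\exp(C''nk^{-1/10})=e^{o(n)}$. ∎

**Lemma B.2.** *Fix $\sigma_0>0$. The probability that (4) holds and some witness has $\|v\|_2\ge\sigma_0$ is at most $e^{-nI(\theta)+o(n)}$.*

*Proof.* Let $B$ be the support of $a$, and replace $a$ by a net point $a'$ supported in $B$. Shrink $v$ so that its norm becomes the nearest lower multiple $\sigma$ of $1/k$. Then replace $v$ by a point of a fixed $1/k$-net $\Lambda$ of $\{v\in[0,\rho]^{B^c}:\|v\|_2=\sigma\}$, chosen with $|\Lambda|\le(3k)^k$.

These changes alter both sides of (5) by $O(n/k)$. Hence $F(Y_{B^c})\le o(n)$, where $F$ is defined with $z=Y^\top a'-z'$.

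There are $e^{o(n)}$ choices of $(B,a',z',\sigma)$. Fix one and condition on the rows in $B$, which determine $z$. Let $\tau$ attain the supremum in $I(\theta)$, and take $t=\tau/\sigma\le2\tau/\sigma_0$. Markov's inequality and Lemma B.1 bound the conditional probability by $e^{-nI(\theta)+o(n)}$. A union bound finishes the proof. ∎

### B.2 Nearly sparse witnesses

The next lemma holds for sign matrices of any size.

**Lemma B.3.** *For every $\delta>0$ there is $\varepsilon\in(0,\delta)$ such that every unit vector $a\ge0$ satisfies the following.*

*(i) For every $z\in\mathbb R^n$, $\Pr(\|Y^\top a-z\|_1\le\varepsilon n)\le(\frac12+\delta)^n$.*

*(ii) $\Pr(\|Y^\top a\|_1\le\varepsilon n)\le(\frac5{16}+\delta)^n$, unless $a$ is within Euclidean distance $\delta$ of $\mathbf 1_T/\sqrt{|T|}$ for some $T$ with $|T|\in\{2,4\}$.*

*Proof.* Let $p=\frac12$ in (i) and $p=\frac5{16}$ in (ii), and let $\xi$ be a vector of independent signs. We first find $\zeta=\zeta(\delta)>0$ such that

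$$\Pr(|\langle a,\xi\rangle-y|\le\zeta)\le p+\delta/2.\tag{6}$$

In (i) this is claimed for all $a$ and $y$. In (ii) it is claimed for $y=0$ and nonexceptional $a$.

Suppose that there are counterexamples $(a^{(\nu)},y_\nu)$ with $\zeta=1/\nu$. Sort each vector in decreasing order, so that $a_i^{(\nu)}\le i^{-1/2}$. The $y_\nu$ are bounded, by Chebyshev's inequality. Along a subsequence, $y_\nu\to y$ and $a_i^{(\nu)}\to a_i$ for every $i$. Characteristic functions show that $\langle a^{(\nu)},\xi\rangle$ converges in law to

$$Z=\sum_ia_i\xi_i+sG,\qquad s^2=1-\sum_ia_i^2.$$

By the portmanteau theorem, $\Pr(Z=y)>p$. This forces $s=0$, so $a^{(\nu)}\to a$ in norm and $a_1>0$. Conditioning on all signs except $\xi_1$ gives $\Pr(Z=y)\le\frac12$, which settles case (i).

In case (ii) we use the antichain argument of Erdős (1945): with positive coefficients, the sign patterns giving a prescribed sum form an antichain. If $a_5>0$, Sperner's theorem applied to five signs gives $\Pr(Z=0)\le\frac{10}{32}$, a contradiction. So $a$ has $r\le4$ nonzero entries. Its zero-sum patterns come in opposite pairs, so their number is even.

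- For $r\le2$ there are none, unless $a=(1,1)/\sqrt2$.
- For $r=3$ there are at most 2 out of 8.
- For $r=4$ there are at most 4 out of 16, unless they fill the middle layer. That forces $a=(1,1,1,1)/2$.

Both exceptions are excluded, since $a^{(\nu)}\to a$ in norm. This proves (6).

By (6) and Chernoff's bound, the probabilities in the lemma are at most $[e^{t\varepsilon}(p+\delta/2+e^{-t\zeta})]^n$ for every $t>0$. Choose $t$ large and then $\varepsilon$ small. ∎

Call a set of two or four rows *$\delta$-cancelling* if their sum has at most $9\delta n$ nonzero entries.

**Lemma B.4.** *Fix $\delta>0$, and let $\mathcal W$ be the event that (4) holds and a witness exists.*

*(i) $\Pr(\mathcal W)\le e^{o(n)}\big(e^{-nI(\theta)}+(\frac12+\delta)^n\big)$.*

*(ii) If $V=\{0\}$, then $\Pr(\mathcal W\text{ and no set is }\delta\text{-cancelling})\le e^{o(n)}\big(e^{-nI(\theta)}+(\frac5{16}+\delta)^n\big)$.*

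*Proof.* Take $\varepsilon$ from Lemma B.3 and put $\sigma_0=\varepsilon/20$. Lemma B.2 handles the witnesses with $\|v\|_2\ge\sigma_0$.

Any other witness is within $2\sigma_0+1/k$ of a sparse unit net point $a'$. By (4) and (5),

$$\|Y^\top a'-z'\|_1\le\sigma_0n+16\sigma_0n+o(n)\le\varepsilon n.$$

Lemma B.3(i) and a union bound over $(a',z')$ give (i).

In (ii) we have $z'=0$. If $a'$ is within $\delta$ of $\mathbf 1_T/\sqrt{|T|}$ with $|T|\in\{2,4\}$, then (4) gives $\|\sum_{i\in T}Y_i\|_1\le2(\varepsilon+8\delta)n\le18\delta n$. The entries of this sum are even, so $T$ is $\delta$-cancelling. Lemma B.3(ii) handles all other net points. ∎

### B.3 Proof of Theorem 2.3

The lower bound is Theorem 2.1(a), and $1-P_\kappa(n,k)\le p_n$ is clear.

**Step 1: an infeasible program has a witness.** Assume $\mathcal O$. Let $T$ be empty or solvable, and suppose that $\mathrm{LP}(T)$ is infeasible. Put $Y=X_{T^c}$ and $K=\{x\in[-1,1]^n:S(x)=S^T\}$. By the minimax theorem, there is a unit vector $u\ge0$ with

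$$\max_{x\in K}\langle Y^\top u,x\rangle<M\|u\|_1.$$

Let $J$ consist of the first $|S_b^T|$ columns of each class $b$. Let $x^0$ have entries $\pm1$ on $J$ and zero elsewhere, with $S(x^0)=S^T$. Let $V$ be spanned by the $e_j$ with $j\in J$, together with the vectors representing the linear forms $S_b$. For $T=\emptyset$ this means $V=\{0\}$.

The space $V$ depends only on $X_T$. By Lemma A.1, both $|J|$ and $\dim V$ are $O(n/\sqrt k)$.

The set $K$ contains $x^0+(V^\perp\cap[-1,1]^n)$. By duality, the maximum of $\langle y,\cdot\rangle$ on $V^\perp\cap[-1,1]^n$ equals $d(y,V)$. Since $M=\kappa_+\sqrt n+O(k^{1/4})$, we obtain

$$d(Y^\top u,V)\le M\|u\|_1+8\sqrt{n|J|}\le\kappa_+\sqrt n\,\|u\|_1+O(nk^{-1/4}).$$

Thus $u$ is a witness for large $n$.

**Step 2: failure comes from an unsolvable cancelling set.** Fix a small $\delta>0$. Let $\mathcal B$ be the event that the algorithm returns no solution although every $\delta$-cancelling set is solvable.

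On $\mathcal B$, the program $\mathrm{LP}(T)$ is infeasible for every empty or solvable $T$. Otherwise Lemma 2.2 would give a solution of (1), so the algorithm would pass its first step and succeed in its second.

Lemma B.4(ii), with $T=\emptyset$, bounds the part of $\mathcal B\cap\mathcal O$ on which no set is $\delta$-cancelling.

For the remaining part, note that a fixed $T$ is $\delta$-cancelling with probability at most $e^{\omega(\delta)n}2^{-n}$. Condition on such a solvable $X_T$. Then $V$ is fixed and $X_{T^c}$ is still uniform, so Lemma B.4(i) applies. Sum over the $O(k^4)$ sets $T$. For small $\delta$ we have $\frac12e^{\omega(\delta)}(\frac12+\delta)<\frac5{16}$, and therefore

$$\Pr(\mathcal B)\le e^{o(n)}\Big(e^{-nI(\theta)}+\big(\tfrac5{16}+\delta\big)^n\Big).\tag{7}$$

Giving up implies $\mathcal B$. Letting $\delta\to0$ proves the last assertion of the theorem.

**Step 3: counting.** Keep $\delta$ small and fixed. Outside $\mathcal B$, the algorithm returns a solution unless some $\delta$-cancelling set is unsolvable.

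Suppose $m\ge1$. An unsolvable pair is a conflict. A $\delta$-cancelling quadruple occurs with probability at most $k^4e^{\omega(\delta)n}(3/8)^n=o(Q)$.

Suppose $m=0$. Every pair is solvable. By Lemma A.2, an unsolvable quadruple is either a conflict or has a balanced class with fewer than $C_2$ columns. If it is $\delta$-cancelling and has such a class, then all but $9\delta n+C_2$ of its columns lie in two balanced classes. This happens for some quadruple with probability at most $3k^4e^{\omega(\delta)n}4^{-n}=o(Q)$.

In both cases $e^{o(n)}(\frac5{16}+\delta)^n=o(Q)$. Combining (7) with Theorem 2.1(a) gives the upper bound on $p_n$. ∎

### B.4 Proof of Theorem 2.6

The rotation in Step 1 and the repair in Step 3 follow ideas of Zhang and Sun (2026). Step 2 supplies the exponential probability bound for sign patterns.

The first moment bound gives $c'\le1$, and Theorem 2.1(a) gives $1-P_\kappa\ge e^{-O(n)}$. Put $k=\lfloor cn\rfloor$ and $k'=\lfloor c'n\rfloor$.

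**Step 1: trading density for margin.** Let $\Gamma$ be a $k'\times n$ Gaussian matrix. When it has a solution, let $w$ be the lexicographically first one. Let $\bar\Gamma$ be the mean of all rows, let $\hat\Gamma$ be the mean of the first $k$, and put $r=\sqrt{k'/k}$.

Choose $a_0>0$ with $c'I(a_0)>\log2$. Chernoff's bound and a union bound show that, with probability $1-o(1)$, every sign vector $w'$ has $\|\Gamma w'\|_1\ge a_0k'\sqrt n$. Since $\Gamma w\ge0$, this gives $\langle\bar\Gamma,w\rangle\ge a_0\sqrt n$.

Condition on the unordered set of rows, which determines $w$. Then $\langle\hat\Gamma,w\rangle$ is nonnegative with mean $\langle\bar\Gamma,w\rangle$. By Markov's inequality, it is at most $\sqrt r\langle\bar\Gamma,w\rangle$ with probability at least $1-r^{-1/2}$.

The vector $r\bar\Gamma$ has the law of $\hat\Gamma$ and is independent of $(\Gamma_i-\hat\Gamma)_{i\le k}$. So the rows $\Gamma_i-\hat\Gamma+r\bar\Gamma$, for $i\le k$, form a standard Gaussian matrix. On the events above, $w$ gives them margin at least $\kappa+(r-\sqrt r)a_0$. Hence, for some fixed $\gamma>0$, a system of $k$ Gaussian patterns is solvable at margin $\kappa+4\gamma$ with probability bounded away from zero.

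**Step 2: an approximate solution.** Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to 1 below $\kappa+3\gamma$ and to 0 above $\kappa+4\gamma$. Put

$$N(X)=\min_{w\in\{\pm1\}^n}\sum_{i\le k}\varphi(\langle X_i,w\rangle/\sqrt n).$$

Changing one row changes $N$ by at most 1. McDiarmid's inequality gives $\Pr(|N-\mathbb EN|\ge t)\le2e^{-2t^2/k}$, for both Gaussian and sign entries. By Step 1, $\mathbb EN=O(\sqrt n)$ in the Gaussian case.

Replace the minimum by a soft minimum as in Lemma B.1, with $\beta=n^{1/10}$. The error is $O(n/\beta)$, and the third derivative in each entry is $O(\beta^2n^{-3/2})$. Replacing the entries one at a time gives $\mathbb EN=O(n/\beta+\beta^2\sqrt n)=o(n)$ for signs.

So, for any small fixed $\varepsilon>0$, the following holds with probability $1-e^{-\Omega(n)}$: for some set $B$ of $\lfloor\varepsilon n\rfloor$ rows, the rows outside $B$ are solvable at margin $\kappa+3\gamma$.

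For each $B$ of this size, let $w_B$ be the first such solution, or $\mathbf 1$ if there is none. It is independent of $X_B$. Since $\mathbb E\exp(\langle X_i,w\rangle^2/4n)\le\sqrt2$ for a fixed sign vector $w$,

$$\Pr(\|X_Bw_B\|_2>\varepsilon'n)\le2^{\varepsilon n/2}e^{-\varepsilon'^2n/4}.$$

Given $\varepsilon'>0$, take $\varepsilon$ small enough for a union bound over $B$, and with $(\kappa+3\gamma)\sqrt\varepsilon\le\varepsilon'$. Then, with probability $1-e^{-\Omega(n)}$, some sign vector $w$ satisfies

$$\big\|\big((\kappa+3\gamma)\sqrt n\,\mathbf 1-Xw\big)_+\big\|_2\le2\varepsilon'n.\tag{8}$$

**Step 3: repair.** Fix $\eta\in(0,\frac12)$ with $\eta(\kappa+3\gamma)\le\gamma$ and $\sqrt{10}(4\eta)^{1/4}\le\gamma/2$. We claim that for some $a_1>0$, with probability $1-e^{-\Omega(n)}$,

$$\gamma\sqrt n\,\|u\|_1+\eta\|X^\top u\|_1\ge a_1n\qquad\text{for every unit }u\ge0.\tag{9}$$

For a small constant $\alpha>0$, the first term handles the case $\|u\|_1\ge\alpha\sqrt n$. Otherwise the entries of $u$ outside its $\lceil\alpha n\rceil$ largest have Euclidean norm at most $\sqrt\alpha$. So $u$ is within $O(\sqrt\alpha)$ of a fixed net of $e^{\omega(\alpha)n}$ nonnegative unit vectors. Apply Lemma B.3(i), with $\delta=\frac1{10}$, to each net point, and then use (4). For small $\alpha$ this gives $\|X^\top u\|_1=\Omega(n)$, which proves (9).

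Now take $\varepsilon'=a_1/2$ in (8). For every unit $u\ge0$,

$$\max_{z\in[-1,1]^n}\langle u,X((1-\eta)w+\eta z)\rangle\ge(\kappa+2\gamma)\sqrt n\|u\|_1-a_1n+\eta\|X^\top u\|_1\ge(\kappa+\gamma)\sqrt n\|u\|_1.$$

By the minimax theorem, some $x=(1-\eta)w+\eta z$ satisfies $Xx\ge(\kappa+\gamma)\sqrt n$. It has $\sum_j(1-x_j^2)\le4\eta n$. Lemma 2.2, with $T=\emptyset$, rounds it at a loss of at most $\gamma\sqrt n/2+O(n^{1/4})$. The rounded vector solves (1) for large $n$. ∎
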